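\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\gw}{\alpha_{\mathrm{GW}}}

\title{GESE: One Local Equation Whose Stable Solutions\\ Are Universal on Graphs of All Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equilibrium graph embedding solves a local equation that ties the vector of each node to a set function of its neighbors' vectors. We determine exactly what one such equation can express on connected graphs of all sizes, with no node identifiers and no global operation. 1) Unique solutions express the tasks determined by color refinement. 2) Full solution sets express the tasks closed under graph coverings. 3) \emph{Stable} solutions express every isomorphism-invariant task with countably many answers per graph. For the last result we construct one smooth equation with four-dimensional embeddings, called GESE. On every connected graph its iteration converges, from almost every initial state, to an exponentially stable solution in which each node's vector determines the graph up to isomorphism. The key fact is that linear stability can separate a graph from all of its proper connected coverings, although no local constraint can. We also find a sharp limit for bounded embeddings trained to a fixed second-order tolerance: the best Max-Cut ratio that any choice of set functions and spectral filter guarantees is the Goemans--Williamson constant.
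\end{abstract}

\section{Introduction}

A node embedding assigns a short vector to each node of a graph, so that questions about the graph can be answered from the vectors. The GESF model of Gui et al.~\cite{gesf} defines these vectors implicitly. Each must equal a partially permutation invariant function of the neighboring vectors, and the squared residual of this equation is minimized. Gui et al.\ prove that sums approximate every continuous function of this kind, and on that basis propose the model as a universal and discriminative embedding mechanism.

Their theorem concerns the right-hand side of the equation. It does not say which embeddings arise as \emph{solutions}, and here there is an obstruction. A solution on a triangle, written twice around a hexagon, is a solution on the hexagon. So no equation has only solutions that correctly report whether a node lies on a triangle, or how many nodes there are.

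We show that these false solutions can all be made unstable while the true ones remain stable. The resulting equation, Graph Embedding via Stable Equilibria (GESE),
\begin{itemize}
\item is the same for all connected graphs with a given set of node types, and uses four-dimensional vectors and sums over immediate neighbors;
\item is solved by plain iteration from almost every initial state, with an exponentially stable limit;
\item is discriminative, since the vector of one node determines the whole graph, and universal, since changing the task changes only a nodewise readout.
\end{itemize}

The main difficulty is that a false solution and a true one agree in every local respect, including all local derivatives of the update. We give one distinguished node a small negative conductance in a diffusion. If this node is unique, the diffusion remains stable. In a proper covering it has several copies, and they drive each other apart. A monotone search turns this test into a convergent iteration.

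These are results on expressive power. As in \cite{gesf,liu}, the component maps are general functions, and we do not bound the convergence time. Section~\ref{sec:comp} shows what remains when embeddings are bounded and weak instabilities are ignored.

\section{Related Work}

\paragraph{Equilibria to Graph Embedding}
Fixed-point models go back to Scarselli et al.~\cite{scarselli}. They and later implicit networks \cite{gu} enforce uniqueness by contraction, and so inherit the color refinement bound on message passing \cite{morris,xu}. The closest work is that of Liu~\cite{liu}, who represents set-valued tasks by several attractors. His message-passing theorem fixes the number of nodes, uses a global sum, and gives an approximate answer with probability $1-\delta$. It allows continuous attributes, which we do not treat. For typed graphs, Theorem~\ref{thm:main} gives exact answers with probability one on all sizes at once, with no global operation and no wrong attracting fixed point.

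\paragraph{Random Identifiers to Node Representation}
Random features make message passing universal with high probability on graphs of bounded size \cite{abboud}; see \cite{nerem} for their power across sizes. Rosenbluth and Grohe~\cite{rg} simulate graph algorithms by finite recurrent networks that receive random features and the graph size. Identifiers alone do not give our theorem. Storing them exactly creates a continuum of fixed points, none of them attracting. Simply rounding them makes the false solutions attracting too.

\paragraph{Coverings in Anonymous Networks}
The covering obstruction is due to Angluin~\cite{angluin}. Randomized algorithms that terminate cannot count an anonymous ring without error \cite{ir}, while algorithms that keep tossing coins can detect competing leaders \cite{dim}. Our test is a deterministic counterpart of the latter that comes to rest. Giving each node a map of the graph is a standard certificate \cite{gs}, and its connection with closure under coverings appears in \cite{fhk}. Theorem~\ref{thm:other} adapts these ideas and Leighton's theorem~\cite{leighton}. Our monotone search resembles the lattice-linear algorithms of Garg~\cite{garg}. It is well known that a state lifted from a quotient network can lose stability \cite{pecora}. The new point is to force this on every proper covering of every graph.

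\paragraph{Embedding Objectives and Semidefinite Programs}
Low-rank embeddings \cite{bm} nearly attain the Goemans--Williamson ratio \cite{gw} at every approximate second-order critical point \cite{mei}, and message passing can implement such relaxations \cite{yau}. The same ratio is the threshold of the Unique Games reduction \cite{kkmo}. Our matching limit for embedding objectives needs no complexity assumption. It combines a Gaussian form of the instance of Feige and Schechtman~\cite{fs} with the idea of planting a solution without disturbing a spectrum \cite{bbkmw,ky}.

\section{A Universal Graph Embedding Model based on Stable Equilibria}

We first fix the model and characterize its unique solutions and its full solution sets. We then state the main theorem. All proofs are in the Supplemental Material.

\subsection{What the equation alone expresses}

In this section graphs are finite, simple, undirected and connected, and each node has a type $\tau(v)\in[K]$. A \emph{rule} consists of smooth ($C^\infty$) maps $\psi_k,\phi_k$, $k\in[K]$. On every graph $G=(V,E)$ it defines the update
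\begin{equation}\label{eq:rule}
F_G(x)^v=\phi_{\tau(v)}\Big(x^v,\ \sum_{u\sim v}\psi_{\tau(u)}(x^u)\Big),\qquad x\in(\R^d)^V.
\end{equation}
This is the set-function form of \cite{gesf}, with the node itself counted as one more group. Separate sums for the types are obtained by giving the $\psi_k$ separate coordinates. A \emph{solution} satisfies $x=F_G(x)$. It is \emph{stable} if the Jacobian of $F_G$ at $x$ has spectral radius less than one. A \emph{readout} is a smooth map $o:\R^d\to\R^c$, applied at each node.

\begin{definition}
A \emph{covering} $\Pi:G\to Q$ is a type-preserving map that sends the neighbors of each node $v$ bijectively onto the neighbors of $\Pi(v)$. It is \emph{proper} if it is not an isomorphism. A \emph{task} $\cS$ assigns to each graph $G$ a countable set $\cS(G)$ of answers $s:V\to\R^c$, such that $s\circ\Pi\in\cS(G)$ whenever $s\in\cS(Q)$ and $\Pi:G\to Q$ is an isomorphism. The task is \emph{closed under coverings} if this holds for every covering.
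\end{definition}

Color refinement sets $\mathrm{col}_0(v)=\tau(v)$ and lets $\mathrm{col}_{t+1}(v)$ consist of $\mathrm{col}_t(v)$ and the multiset of the $\mathrm{col}_t(u)$, $u\sim v$. The \emph{color} of $v$ is the whole sequence.

\begin{theorem}\label{thm:other}
Let $\cS$ be a task.
\begin{enumerate}
\item[(a)] Suppose $\cS(G)=\{s_G\}$ for all $G$. There are a rule and a readout such that every $G$ has exactly one solution, with readout $s_G$, if and only if $s_G(v)$ depends only on the color of $v$.
\item[(b)] There are a rule and a readout such that, on every $G$, the readouts of the solutions form exactly $\cS(G)$, if and only if $\cS$ is closed under coverings.
\end{enumerate}
In both cases $d=1$ suffices. Both conditions remain necessary if the sum in \eqref{eq:rule} is weighted by a spectral filter $\rho(A)$ of the adjacency matrix.
\end{theorem}

When solutions exist, they are the minimizers of the squared residual. Part (b) therefore describes the unsupervised objective of \cite{gesf} at zero loss, and shows that it is not universal.

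The Perron--Frobenius criterion for stability does not help. If the entrywise absolute value of the Jacobian has spectral radius below one, it strictly decreases some positive vector. This vector pulls back along every covering, so the false solutions are stable as well. Any construction must use cancellations of sign.

\subsection{The overall model}

\begin{theorem}[Main theorem]\label{thm:main}
For every $K$ there is a rule, with embeddings and messages in $\R^4$, that has the following properties.
\begin{enumerate}
\item[(a)] On every graph $G$ and for Lebesgue-almost every $x_0$, the iteration $x_{t+1}=F_G(x_t)$ converges to a stable solution.
\item[(b)] In a stable solution, distinct nodes have distinct vectors. If $x,x'$ are stable solutions on $G,G'$ and $x^v=x'^{\,v'}$, then some isomorphism $G\to G'$ takes $v$ to $v'$.
\item[(c)] For every task with all $\cS(G)$ nonempty, there is a readout such that, on every $G$, the readouts of the stable solutions form exactly $\cS(G)$.
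\end{enumerate}
\end{theorem}

Thus a Gaussian initial state leads to a correct answer with probability one, and to each correct answer with positive probability. Possible tasks include counting the nodes, electing one leader, numbering the nodes canonically and finding a maximum cut. So is reproducing any other embedding method: fix one of its outputs for each isomorphism class, and transport it by isomorphisms.

Stability also lets us pass to ordinary networks on graphs of bounded size.

\begin{corollary}\label{cor:nn}
Fix a task as in (c), an integer $n$, a number $\delta>0$, and an initial density for each graph with at most $n$ nodes. There are $\tanh$ networks $\phi_k,\psi_k,o$, with embeddings and messages in $\R^4$, such that on each of these graphs, with probability at least $1-\delta$, the iteration converges to a stable solution whose readout is within $\delta$ of a correct answer.
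\end{corollary}

\section{Comparison with Training at a Fixed Tolerance}\label{sec:comp}

GESE uses unbounded embeddings, and instabilities that become weak on large graphs. We now bound the embeddings and optimize them to a tolerance that does not depend on the graph.

A \emph{weighted graph} is a symmetric probability distribution $\mu$ on $V\times V$, with $V$ finite and positive marginal $\mu_V$. Its normalized adjacency matrix is $P_{vu}=\mu(v,u)/\mu_V(v)$. A cut $s:V\to\{\pm1\}$ has value $\Pr_\mu[s_u\ne s_v]$, and $\opt$ is the largest value. An \emph{embedding objective} is
\begin{equation}\label{eq:loss}
\mathcal E(x)=\sum_{v}\mu_V(v)\,\ell\big(x^v,[\rho(P)\psi(x)]^v\big),\qquad x\in X^V.
\end{equation}
Here $X$ is a compact Riemannian manifold without boundary and $\rho:[-1,1]\to\R$ is continuous. The maps $\psi:X\to\R^m$ and $\ell:X\times\R^m\to\R$ are smooth, and the gradient $\nabla_2\ell$ in the second argument has bounded derivative. This includes the squared residual of GESF with fixed $\tanh$ networks, normalized adjacency and embeddings on a sphere. Call $x$ \emph{$\epsilon$-stable} if it is a critical point whose Hessian is at least $-\epsilon$ in the metric $\sum_v\mu_V(v)|\xi^v|^2$. Let
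\[
\gw=\min_{-1\le\sigma<1}\frac{2\arccos\sigma}{\pi(1-\sigma)}=0.878\ldots
\]

\begin{theorem}\label{thm:gw}
\begin{enumerate}
\item[(a)] For every embedding objective and every $\epsilon>0$, there are a weighted graph with $\opt\ge1/2$ and an $\epsilon$-stable point $x$ such that every cut of the form $s_v=o(x^v)$, with $o:X\to\{\pm1\}$ arbitrary, has value at most $(\gw+\epsilon)\opt$.
\item[(b)] For $X=S^{d-1}$, $d\ge2$, and $\mathcal E(x)=\E_\mu\langle x^u,x^v\rangle$, a random hyperplane through the origin cuts every $\epsilon$-stable point with expected value at least $\gw\opt-\frac1{d-1}-\epsilon$.
\end{enumerate}
\end{theorem}

Part (b) is essentially known \cite{gw,mei} and shows that (a) is sharp. For this guarantee, arbitrary set functions and filters gain nothing over inner products.

\section{Conclusion and Future Work}

The power of a local embedding equation depends on which solutions are accepted. Uniqueness gives color refinement, zero residual gives closure under coverings, and stability gives all tasks. Our search is exhaustive, and it remains open whether efficiently solvable tasks admit rules as in Theorem~\ref{thm:main} that converge in polynomial time. Continuous attributes, and the extension of Theorem~\ref{thm:gw} to other constraint problems, are also left open.

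\newpage
\appendix
\begin{center}{\Huge\bf Supplemental Material}\end{center}

We begin with the linear test for coverings, then define GESE and prove Theorem~\ref{thm:main}. The proofs of the other two theorems follow.

\section{A stability test for coverings}

Let $Q$ be a connected graph on $\{1,\dots,n\}$ and $\Pi:G\to Q$ a covering with $G$ connected. The nodes of $B=\Pi^{-1}(n)$ are the \emph{roots}. All fibers have the same size, so $\Pi$ is proper exactly when $|B|\ge2$. Put
\[
(Lz)_v=\sum_{u\sim v}(z_v-z_u),\qquad W_v=1+\deg(v)^2\le n^2,\qquad \eta=\frac1{2n^3}.
\]
For $\kappa\ge0$ define $J=J_\Pi$ on $\R^{V(G)}$ by
\[
(Jz)_v=\begin{cases}-(Lz)_v/W_v,&v\notin B,\\ \kappa\big((Lz)_v/W_v-\eta z_v\big),&v\in B.\end{cases}
\]

\begin{lemma}\label{lem:test}
There is $\kappa\in(0,1/2]$, depending only on $Q$, with the following properties.
\begin{enumerate}
\item[(i)] If $\Pi$ is an isomorphism, $I+J$ has spectral radius less than one.
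\item[(ii)] If $\Pi$ is proper, $J$ has a positive eigenvalue with a real eigenvector that is not zero on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At $\kappa=0$, the matrix $I+J$ is stochastic, with the root absorbing and reachable from every node. So $1$ is a simple eigenvalue and all others lie in the open unit disc. Its right eigenvector is $\mathbf1$ and its left eigenvector is the indicator of the root. As $L\mathbf1=0$, the derivative of this eigenvalue at $\kappa=0$ is $-\eta$. Every sufficiently small $\kappa>0$ therefore works.

(ii) This holds for all $\kappa>0$. For $\lambda\ge0$ define a symmetric matrix $\Lambda_\lambda$ on $\R^B$ by
\[
\zeta^\top\Lambda_\lambda\zeta=\min_{z|_B=\zeta}\Big(z^\top Lz+\lambda\sum_{v\notin B}W_vz_v^2\Big).
\]
The block of $L$ outside $B$ is positive definite, so $\Lambda_\lambda$ is a Schur complement and is continuous in $\lambda$. The minimizer satisfies
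\begin{equation}\label{eq:schur}
(Lz)_v=-\lambda W_vz_v\quad(v\notin B),\qquad (Lz)|_B=\Lambda_\lambda\zeta .
\end{equation}
Let $\omega(\lambda)$ be the largest eigenvalue of $\Lambda_\lambda$. Extending $\zeta$ by zero gives $\omega(\lambda)\le\|L\|$.

Paths in $Q$ lift, so every node of $G$ is within distance $n-1$ of a root. Assign each node to a nearest root. Since $G$ is connected and $|B|\ge2$, some edge joins nodes assigned to different roots. These roots are at distance at most $2n-1$. Let $\zeta$ be the indicator of one of them. Cauchy--Schwarz along a shortest path between them gives $\omega(0)\ge1/(2n-1)$.

All roots have the same weight $W\le n^2$. The function $\kappa(\omega(\lambda)/W-\eta)-\lambda$ is thus positive at $0$ and tends to $-\infty$, so it vanishes at some $\lambda>0$. Let $\zeta$ be a top eigenvector of this $\Lambda_\lambda$ and $z$ its minimizing extension. Then \eqref{eq:schur} gives $Jz=\lambda z$.
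\end{proof}

\begin{example}
Let $Q$ be a triangle, and consider vectors with one value at the root and a second at both its neighbors. On the hexagon, put the same values around one root and their negatives around the other. On these two planes $J$ acts by
\[
\begin{pmatrix}\kappa(\frac25-\eta)&-\frac25\kappa\\[2pt] \frac15&-\frac15\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\kappa(\frac25-\eta)&-\frac25\kappa\\[2pt] \frac15&-\frac35\end{pmatrix}.
\]
The first matrix has negative trace and positive determinant. The second has negative determinant, and hence a positive eigenvalue.
\end{example}

\section{The rule and its convergence}

The state of a node is $(y,w,z)\in\R\times\R^2\times\R$. The counter $y$ moves through guesses of the graph and of the node's position in it. The direction of $w$ is a private identifier. It is preserved at every finite time and disappears in the limit as $w\to0$. The coordinate $z$ runs the test of Lemma~\ref{lem:test}.

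\paragraph{Slots}
List all tuples $(Q,l_1,\dots,l_n)$, where $Q$ is a connected typed graph on $\{1,\dots,n\}$ and the $l_i$ are linear forms on $\R^2$ with rational coefficients. Let each tuple occur infinitely often. The $r$-th entry $(Q_r,l_{r,1},\dots,l_{r,n_r})$ is \emph{round $r$}.

We call the integers \emph{slots} and divide the positive ones into consecutive blocks, one per round. The block of round $r$ has $n_r$ \emph{waiting slots}, followed by \emph{node slots} $a_{r,1}<\dots<a_{r,n_r}$. The last of these is its \emph{root slot}. All nonpositive integers are waiting slots. A node with counter $y$ is in slot $a=\lfloor y+\frac12\rfloor$ and has offset $\xi=y-a$.

\paragraph{Constants}
Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$, $0<\chi<1$ on $(1,2)$ and $\chi=1$ on $[2,\infty)$. Fix a smooth $1$-periodic $f$ with
\[
|f|\le\tfrac1{100},\quad |f'|\le\tfrac12,\quad f'(0)<0,\quad f<0\text{ on }(0,\tfrac1{40}),\quad f>0\text{ on }(\tfrac1{40},1).
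\]
For $h\in[\frac12,1]$ the map $y\mapsto y+hf(y)$ is increasing, with fixed points $\Z\cup(\Z+\frac1{40})$. Choose $t_0$ so that $t_0$ iterations carry $[-\frac12,0]$ into $[-\frac15,0]$ for all these $h$. Let $\kappa_r,\eta_r$ be the constants of Lemma~\ref{lem:test} for $Q_r$, and $J_r$ the matrix of its identity covering. Put
\[
\Gamma_r=\sup_{t\ge0}\|(I+J_r)^t\|_\infty<\infty,\qquad R_0=1,\qquad R_r=7\cdot2^{t_0}\,\Gamma_rR_{r-1}.
\]
Since $I+hJ_r=(1-h)I+h(I+J_r)$, this matrix also has spectral radius below one and powers bounded by $\Gamma_r$.

\paragraph{Reading the neighbors' slots}
Choose reals $c_a>|a|+1$, $a\in\Z$, linearly independent over $\mathbb Q$. The sum of the $c_a$ over a finite multiset of slots determines the multiset, and these sums form a closed discrete set. Hence there are smooth functions $\gamma_{k,a}:\R\to[0,1]$ with the following values on these sums.
\begin{itemize}
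\item If $a$ is a waiting slot, the value is $1$ when all slots in the multiset are at least $a$, and $0$ otherwise.
\item If $a=a_{r,i}$, the value is $0$ when some slot in the multiset is smaller than $a_{r,1}$. It is also $0$ when $k$ is the type of $i$ and the multiset is $\{a_{r,j}:j\sim i\text{ in }Q_r\}$. Otherwise it is $1$.
\end{itemize}

\begin{definition}[GESE]
For a node in state $(y,w,z)$, let $\beta=1-\chi(5|\xi|)$. Its \emph{misfit} is $m=\chi(l_{r,i}(w)^2)$ in slot $a_{r,i}$, and $m=0$ in a waiting slot. Its \emph{flag} is $b=1-(1-\chi(10|\xi|))(1-m)$. Every type sends the message
\[
\psi(y,w,z)=(1,\ b,\ \beta c_a,\ z).
\]
A node of type $k$ that receives the sum $(D,S,C,Z)$ computes
\[
q=(1-\chi(1+S))\,\gamma_{k,a}(C),\qquad \Delta=\frac{Dz-Z}{1+D^2}.
\]
In the root slot of round $r$ it sets $\alpha=\chi(|z|/R_r)$ and $\theta=\beta\,(1-\chi(|z|/(2R_r)))$. In all other slots $\alpha=\theta=0$. Its \emph{push} $p$ and \emph{rate} $\nu$ are
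\begin{center}
\begin{tabular}{ccc}\toprule
&waiting slot&node slot\\\midrule
$p$&$q\,\big(1-\chi(4\,\big||w|-1\big|)\big)$&$1-(1-q)(1-m)(1-\alpha)$\\
$\nu$&$(1-|w|^2)/(1+|w|^2)$&$m-1$\\\bottomrule
\end{tabular}
\end{center}
The new state is
\begin{equation}\label{eq:gese}
\begin{aligned}
y'&=y+h\big(f(y)+\beta p/5\big),\qquad w'=(1+h\beta\nu/2)\,w,\\
z'&=z+h\big(-(1-\theta)\Delta+\theta\kappa_r(\Delta-\eta_rz)\big).
\end{aligned}
\end{equation}
\end{definition}

The rule is smooth, because $\beta=\theta=0$ and $b=1$ near the boundaries between slots, and each absolute value is composed with a function that is constant near its singularities. It remains to choose $h$.

\begin{lemma}\label{lem:null}
There is $h\in[\frac12,1]$ such that, for every $G$, the preimage under $F_G$ of every null set is null.
\end{lemma}
\begin{proof}
Write $F_G=\mathrm{id}+h\Phi_G$, where $\Phi_G$ does not depend on $h$. At each $x$ the Jacobian determinant is a polynomial in $h$ with constant term one. By Fubini's theorem, for almost every $h$ it is nonzero for almost every $x$. There are countably many graphs, so one $h$ works for all. Then $F_G$ is a local diffeomorphism on an open set of full measure.
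\end{proof}

Fix this $h$. Say that a node is \emph{pushed} when $p>0$, and let $M_t=\max_v|z^v_t|$.

\begin{lemma}\label{lem:basic}
Along every orbit the following hold.
\begin{enumerate}
\item[(1)] A node's slot never decreases, and no slot is skipped. A node enters a new slot with $\xi<0$ and keeps $\xi\le0$ until it is pushed there.
\item[(2)] Each nonzero $w^v$ stays on its initial open ray. In a node slot $|w|$ does not increase. In a waiting slot $|w'|$ lies between $|w|$ and $1$.
\item[(3)] If $S\ge1$ then $q=0$. If $S<1$ then $C$ is the sum of the $c_a$ over the neighbors' slots.
\item[(4)] Always $M_{t+1}\le2M_t$. If at time $t$ all nodes are before the root slot of round $r$, then $M_{t+1}\le\max(M_t,7R_{r-1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A step increases $y$ by at most $0.21$, and pushes are nonnegative. The map $y+hf(y)$ is increasing, fixes the integers, and decreases $y$ only for $\xi\in(0,\frac1{40})$.

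(2) The multiplier of $w$ is at least $\frac12$, and is at most $1$ in node slots. In a waiting slot,
\begin{equation}\label{eq:radius}
|w'|-1=(|w|-1)\Big(1-\frac{h\beta}2\cdot\frac{|w|+|w|^2}{1+|w|^2}\Big),
\end{equation}
and the last factor lies in $(0,1]$.

(3) The first claim is immediate. If $S<1$, every neighbor has $b<1$, hence $|\xi|<\frac15$ and $\beta=1$.

(4) The value $z'$ is a convex combination of $z-h\Delta$ and $z+h\kappa_r(\Delta-\eta_rz)$. The first is an average of current values. Since $|\Delta|\le(|z|+M_t)/2$, the second has modulus at most $\frac54|z|+\frac14M_t\le2M_t$. Under the additional hypothesis it has positive weight only if $|z|\le4R_{r-1}$. Its modulus is then at most $5R_{r-1}+\frac14M_t\le\max(M_t,7R_{r-1})$.
\end{proof}

\begin{lemma}\label{lem:barrier}
If the initial vectors $w^v$ are nonzero and pairwise nonparallel, every node eventually stays in one slot.
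\end{lemma}
\begin{proof}
Number the nodes of $G$ by $1,\dots,n$. There are rational forms $l_i$ such that, for all $w$ on the ray of node $j$ with $\frac12\le|w|\le\frac32$,
\begin{equation}\label{eq:fit}
l_j(w)^2<1,\qquad l_i(w)^2>2\quad(i\ne j).
\end{equation}
Indeed, take a large multiple of a form that vanishes on the ray of node $i$, and perturb it. Choose a round $r$ with entry $(G,l_1,\dots,l_n)$, so late that all nodes start before its block and $M_0\le7R_{r-1}$. Write $a_i=a_{r,i}$. We claim that node $i$ is never pushed in slot $a_i$. By Lemma~\ref{lem:basic}(1), this proves the lemma.

Assume the claim for all nodes at all times before $t$. Then $y^j\le a_j$ for all $j$ up to and including time $t$. Suppose node $i$ is in slot $a_i$ at time $t$. We show that its values $m$, $q$ and $\alpha$ all vanish.

\emph{The misfit.} A node $j$ that has reached $a_1$ was pushed in each waiting slot of round $r$. At such a push $\frac12<|w^j|<\frac32$, and this persists through the waiting slots. By \eqref{eq:fit}, in the slots $a_1,\dots,a_{j-1}$ it has $m=1$. There its flag is $1$ and $w^j$ does not change. In slot $a_j$ the length of $w^j$ does not increase, so $m=0$.

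\emph{The value $q$.} If a neighbor $j$ of $i$ is in one of $a_1,\dots,a_{j-1}$, then $S\ge1$. So if $S<1$, each neighbor $j$ is either before $a_1$ or in $a_j$, and $\gamma_{\tau(i),a_i}(C)=0$. By Lemma~\ref{lem:basic}(3), $q=0$ in both cases.

\emph{The value $\alpha$.} Only $i=n$ matters. Let $t_1\le t$ be the time at which node $n$ entered $a_n$. No other node has reached that slot, so $M_{t_1}\le7R_{r-1}$. A node can be pushed in a waiting slot only when all its neighbors have reached that slot. By induction on $j\le n-1$, every node at distance $j$ from node $n$ has left the $(n-j)$-th waiting slot of round $r$ by time $t_1$. Thus all nodes are in the block of round $r$, and all but node $n$ have $\theta=0$ during $[t_1,t]$.

Up to time $t_1+t_0$ we have $M\le7\cdot2^{t_0}R_{r-1}\le R_r$. From that time until $t$, node $n$ has $\beta=1$. As long as $M\le R_r$ it also has $\theta=1$, so the vector $z$ is multiplied by $I+hJ_r$ at each step. The bound on the powers of this matrix gives, inductively, $M\le\Gamma_r\cdot7\cdot2^{t_0}R_{r-1}=R_r$ up to time $t$. Hence $\alpha=0$.
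\end{proof}

\begin{lemma}\label{lem:final}
Under the hypothesis of Lemma~\ref{lem:barrier}, there are a round $r$ and a covering $\Pi:G\to Q_r$ such that $w^v\to0$ for all $v$ and, at all sufficiently late times:
\begin{itemize}
\item node $v$ is in slot $a_{r,\Pi(v)}$, with $|\xi|\le\frac1{40}$ and $m=q=0$;
\item $|z^v|<2R_r$ at every root, and $z_{t+1}=(I+hJ_\Pi)z_t$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider a node in its final slot. It always has $\xi\le\frac1{40}$, since otherwise the positive drift $f$ would carry it out. The same drift ensures $\xi\ge-\frac1{40}$ from some time on. Then $\beta=1$. Also $p<1$, because $p=1$ would give a new offset of at least $-\frac1{40}+\frac1{10}>\frac1{40}$.

In a node slot, $p<1$ implies $m<1$. The vector $w$ then shrinks along its ray and $m$ does not increase, so $w\to0$ geometrically and eventually $m=0$. In a waiting slot, \eqref{eq:radius} gives $|w|\to1$, so eventually $p=q$. Thus all flags eventually vanish, and $q=\gamma_{\tau(v),a}(C)\in\{0,1\}$ at every node. As $p<1$, this value is $0$.

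A node in the lowest occupied slot therefore cannot be in a waiting slot. Let it be in a node slot of round $r$. No node is before $a_{r,1}$. By the definition of $\gamma$, every node in a slot $a_{r,i}$ has the type of $i$, and its neighbors occupy exactly the slots of the neighbors of $i$, once each. Since $G$ is connected, all nodes are in such slots, and the slots define a covering $\Pi$. Finally, $p<1$ at a root gives $\alpha<1$. So $|z|<2R_r$ and $\theta=1$ there, and the update of $z$ is $I+hJ_\Pi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
For a round $r$ and an isomorphism $\Pi:G\to Q_r$, put $x_{r,\Pi}^v=(a_{r,\Pi(v)},0,0)$. Near this point all flags and pushes vanish, and \eqref{eq:gese} reads
\[
y'=y+hf(y),\qquad w'=(1-h/2)w,\qquad z'=(I+hJ_\Pi)z.
\]
By Lemma~\ref{lem:test}(i), $x_{r,\Pi}$ is a stable solution.

For a proper covering $\Pi:G\to Q_r$, consider the vectors $z$ for which the root coordinates of $(I+hJ_\Pi)^tz$ stay bounded. They form a linear subspace, which is proper by Lemma~\ref{lem:test}(ii). Let $\mathcal N$ be the set of states in which $z$ lies in one of these countably many subspaces, or some $y^v$ lies in $\Z+\frac1{40}$. It is null. By Lemma~\ref{lem:null}, almost every initial state has an orbit that avoids $\mathcal N$. Almost every initial state also satisfies the hypothesis of Lemma~\ref{lem:barrier}.

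For such an orbit, the covering in Lemma~\ref{lem:final} must be an isomorphism. Hence $z\to0$, and eventually no node is pushed. The offsets then lie in $[-\frac1{40},\frac1{40})$ and converge to $0$. The orbit converges to $x_{r,\Pi}$, which proves (a).

Every stable solution attracts an open set, so it is one of the $x_{r,\Pi}$. The vector $x^v_{r,\Pi}$ determines $r$ and $\Pi(v)$. This proves (b), the isomorphism being $\Pi'^{-1}\circ\Pi$.

For (c), each graph $Q$ on $\{1,\dots,n\}$ occurs in infinitely many rounds. We can therefore choose $s_r\in\cS(Q_r)$ so that every answer for every such $Q$ is chosen. Let $o=\beta\,s_r(i)$ in slot $a_{r,i}$ and $o=0$ in waiting slots. This map is smooth, and the readout of $x_{r,\Pi}$ is $s_r\circ\Pi$. By isomorphism invariance, these readouts form exactly $\cS(G)$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:nn}]
For each of the finitely many graphs, take a compact set of probability at least $1-\delta$ in the union of the basins of the stable solutions. Around each stable solution choose a closed ball, in an adapted norm, on which the Jacobian has norm below one and the readout is constant. Each ball is mapped into its interior. By compactness, one iterate of $F_G$ sends the compact set into the interiors of finitely many balls. These containments and derivative bounds survive small $C^1$ perturbations of the component maps on a large compact set. Networks with $\tanh$ activation are $C^1$-dense on compact sets \cite{hornik}. Approximate the rule and the readout, and apply the contraction principle in each ball.
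\end{proof}

\section{Unique solutions and full solution sets}

We need Leighton's theorem \cite{leighton} with types and base points, and include a proof.

\begin{lemma}\label{lem:leighton}
If nodes $v_0$ of $G$ and $v_0'$ of $G'$ have the same color, some connected graph covers both and has a node lying over $v_0$ and $v'_0$.
\end{lemma}
\begin{proof}
The color $i$ of a node determines its number $d_{ij}$ of neighbors of each color $j$. If $G$ has $n_i$ nodes of color $i$, then $n_id_{ij}=n_jd_{ji}$. A \emph{tile} is a triple $(u,u',g)$, where $u\in G$ and $u'\in G'$ share a color $i$ and $g$ is one of the $b_i=\prod_jd_{ij}!$ color-preserving bijections between their neighborhoods. Take $N/(n_ib_i)$ copies of each tile, with $N$ divisible by all these denominators.

Let $uv$ and $u'v'$ be edges of $G$ and $G'$, both with end colors $i,j$. There are $N/(n_id_{ij})$ copies over $(u,u')$ with $g(v)=v'$, and equally many over $(v,v')$ with $g(u)=u'$. Join these two sets by a perfect matching. Doing this once for each such pair of sets gives a graph whose two projections are coverings. Take a component that contains a tile over $(v_0,v_0')$.
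\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:other}]
Pullback along a covering $G\to Q$ intertwines $A_Q$ with $A_G$. It also intertwines $\rho(A_Q)$ with $\rho(A_G)$, since $\rho$ agrees with one polynomial on both spectra. So solutions pull back to solutions, which proves necessity in (b). For (a), pull the solutions on $G$ and $G'$ back to the graph of Lemma~\ref{lem:leighton}. By uniqueness they coincide, so nodes of equal color have equal vectors.

For sufficiency, suppose we have a set of labels, numbered by positive integers, where each label $a$ specifies a type, an output and a finite multiset $N(a)$ of labels. Use the numbers $c_a$ from above. Choose smooth $\psi$ and $o$ such that $\psi(a)=c_a$ and $o(a)$ is the output of $a$. Let $\phi_k(x,C)=x+e_k(x,C)$, where $e_k$ is smooth and vanishes exactly on the closed discrete set
\[
\Big\{\Big(a,\sum_{a'\in N(a)}c_{a'}\Big):a\text{ has type }k\Big\}.
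\]
The solutions are exactly the labelings in which each node has the type and the multiset of neighboring labels that its label specifies.

For (a), the labels are the countably many colors of nodes of finite graphs. The true coloring is a solution. In any solution, induction on $t$ shows that the $t$-th term of the label of $v$ is $\mathrm{col}_t(v)$, so there is no other.

For (b), the labels are the triples $(Q,s,i)$ with $Q$ a graph on some $\{1,\dots,n\}$, $s\in\cS(Q)$ and $i\in V(Q)$. Such a label has the type of $i$, the output $s(i)$ and the multiset $\{(Q,s,j):j\sim i\}$. A solution on a connected $G$ is then a pair $(Q,s)$ together with a covering $\Pi:G\to Q$. Its readout $s\circ\Pi$ lies in $\cS(G)$, and isomorphisms already yield all of $\cS(G)$.
\end{proof}

\section{Training at a fixed tolerance}

Let $\sigma_*\approx-0.689$ attain the minimum that defines $\gw$. We use the following form of Borell's theorem \cite{borell}; see also \cite{kkmo}. If $Y,Y'$ are standard Gaussian vectors in $\R^N$ whose coordinate pairs are independent, jointly Gaussian and of correlation $\sigma_*<0$, then every measurable $s:\R^N\to\{\pm1\}$ satisfies $\Pr[s(Y)\ne s(Y')]\le\arccos(\sigma_*)/\pi$. A bar over an operator denotes the direct sum of $N$ copies.

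\begin{lemma}\label{lem:quiet}
For every $\delta>0$ there are $\sigma\in[-1,0)$ with $\sigma\le\sigma_*+\delta$, constants $0<c_1\le c_2$, and weighted graphs $G_N$ with $\opt(G_N)\le\arccos(\sigma_*)/\pi$, with the following property. Each $G_N$ carries functions $g_1,\dots,g_N$ such that $U\xi=N^{-1/2}(g_j\xi)_{j\le N}$ satisfies, in $L^2(\mu_V)$,
\[
c_1\|\xi\|\le\|U\xi\|\le c_2\|\xi\|,\qquad \|\overline PU-U\sigma P\|\le c_2/\sqrt N .
\]
\end{lemma}
\begin{proof}
Partition $\R$ into a finite set $\Omega$ of intervals, symmetric about $0$ and with $0$ as an endpoint. Let $\mu_1$ be the law of the cells of two standard Gaussians with correlation $\sigma_*$, and $T$ its normalized adjacency matrix. For $a,b>0$ the Gaussian density is larger at $(a,-b)$ than at $(a,b)$. So on odd functions, viewed as functions on the positive cells, $-T$ is a matrix with positive entries. By Perron--Frobenius, the least eigenvalue $\sigma$ of $T$ on odd functions is negative and has an eigenfunction $g$ with no zeros. The Rayleigh quotient of the conditional mean of the Gaussian on each cell tends to $\sigma_*$ as the partition is refined. Fix a partition with $\sigma\le\sigma_*+\delta$, and let $c_1=\min|g|$ and $c_2=\max|g|$.

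Let $G_N=(\Omega^N,\mu_1^{\otimes N})$ and $g_j(v)=g(v_j)$. Borell's theorem bounds $\opt(G_N)$, and the bounds on $\|U\xi\|$ hold pointwise. If $u$ is a random neighbor of $v$, then
\[
P(g_j\xi)(v)-\sigma g_j(v)P\xi(v)=\operatorname{Cov}\big(g(u_j),\xi(u)\mid v\big).
\]
Given $v$, the variables $g(u_j)$ are independent with variance at most $c_2^2$. By Bessel's inequality the squares of these covariances sum to at most $c_2^2P(\xi^2)(v)$. Divide by $N$ and average over $v$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gw}]
(a) Let $x$ minimize \eqref{eq:loss} on $G_N$. By the chain rule its Hessian is $\cH=\cH(\rho(P))\succeq0$, where
\[
\cH(S)=M_0+M_1^*SM_2+M_2^*SM_1+M_2^*SM_3SM_2 .
\]
Each $M_j$ acts node by node. The operator $M_2$ is the derivative of $\psi$, and $M_1,M_3$ are the two partial derivatives of $\nabla_2\ell$. These three are bounded independently of $N$.

Let $H$ have nodes $(v,b)$, with $v\in G_N$ and $b=\pm1$, and edge weights $\mu(v,u)(1+\sigma bb')/4$. The cut given by $b$ has value $(1-\sigma)/2\ge1/2$. Put $\tilde x^{(v,b)}=x^v$. Any cut that is a function of $\tilde x$ comes from a cut of $G_N$ with the same value, which is at most $\arccos(\sigma_*)/\pi$. For small $\delta$ this is at most $(\gw+\epsilon)\opt(H)$.

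It remains to check that $\tilde x$ is $\epsilon$-stable. On functions $\xi_0(v)+b\,\xi_1(v)$, the normalized adjacency matrix of $H$ acts as $P\oplus\sigma P$. So the gradient at $\tilde x$ is the pullback of the gradient at $x$, and is zero. The Hessian is $\cH\oplus\cH'$, where $\cH'=\cH(\rho(\sigma P))$ has the same operators $M_j$.

For polynomial $\rho$, Lemma~\ref{lem:quiet} and telescoping give $\|\overline{\rho(P)}U-U\rho(\sigma P)\|\to0$ as $N\to\infty$. This extends to continuous $\rho$ by uniform approximation, because $P$ is a self-adjoint contraction and $\|U\|\le c_2$. The map $U$ consists of scalar multiplications, so it intertwines each $M_j$ exactly. Hence
\[
e_N:=\|\overline{\cH}U-U\cH'\|\longrightarrow0 .
\]
If $\cH'\xi=\lambda\xi$ with $\xi\ne0$, then
\[
0\le\langle U\xi,\overline{\cH}U\xi\rangle\le\lambda\|U\xi\|^2+e_N\|\xi\|\,\|U\xi\|,
\]
so $\lambda\ge-e_N/c_1$. For large $N$ this is at least $-\epsilon$.

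(b) We follow the argument of \cite{mei}. Let $s$ be an optimal cut and $t_{uv}=\langle x^u,x^v\rangle$. The Hessian form is $\E_\mu[2\langle\xi^u,\xi^v\rangle-t_{uv}(|\xi^u|^2+|\xi^v|^2)]$. Insert $\xi^v=s_v(Y-\langle Y,x^v\rangle x^v)$ and average over a standard Gaussian $Y\in\R^d$. This gives
\[
2\E_\mu\big[s_us_v(d-2+t_{uv}^2)-(d-1)t_{uv}\big]\ge-\epsilon(d-1).
\]
Therefore $\E_\mu[(1-t_{uv})/2]\ge\opt-\frac1{2(d-1)}-\frac\epsilon4$. A random hyperplane separates $x^u$ from $x^v$ with probability $\arccos(t_{uv})/\pi\ge\gw(1-t_{uv})/2$, and the claim follows.
\end{proof}

\end{document}
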